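# Estimating the Mass of a Ball about the Empirical Mean with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract** − A novelty detector can be built by taking a percentile of the training distances to the empirical mean and adding some slack. We determine how much slack is needed. Suppose that $\ell$ points lie in a ball of radius $R$ in any feature space and that $2sR^2/\ell$ is added to the squared radius of the detector. For $s\le1$ almost all new points may be flagged. For every $s>1$ the false alarm rate exceeds its nominal value, with high probability, by at most $\frac{s}{s-1}\big((s\ell)^{-1/3}+\ell^{-1/2}\big)$ times a logarithmic factor, and the cube root cannot be improved. For the detector based on the furthest training point, each further unit of $s$ controls exactly one more moment of the false alarm rate.

## 1 Introduction

A simple test of whether a point is unusual is to measure its distance from the centre of mass of a training sample. The threshold is naturally read off from the training points, but these have also determined the centre, and so they appear closer to it than new points will. Shawe-Taylor and Cristianini [1] allow for this by enlarging the radius by a slack of order $R/\sqrt\ell$, which covers the error in the empirical mean. We ask how much slack is really needed, and what a larger slack buys.

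Let $S=(\mathbf x_1,\dots,\mathbf x_\ell)$ be drawn independently from $P$, and let $\phi$ be a measurable map into a separable Hilbert space with $\|\phi\|\le R$. Put

$$\bar\phi_S=\frac1\ell\sum_{i=1}^\ell\phi(\mathbf x_i),\qquad D(\mathbf x)=\|\phi(\mathbf x)-\bar\phi_S\|^2 .$$

For $0<\alpha\le1$ let $D_\alpha$ be the $\lceil\alpha\ell\rceil$-th smallest of the numbers $D(\mathbf x_i)$. The detector with *slack* $s$ has false alarm rate

$$M(\alpha,s)=P\left\{\mathbf x: D(\mathbf x)>D_\alpha+\frac{2sR^2}{\ell}\right\}.$$

This is a function of the sample, and its nominal value is $1-\alpha$. When the radius is comparable to $R$, the slack of [1] corresponds to $s$ of order $\sqrt\ell$, ignoring logarithms.

Our main result is that, for fixed $\alpha\in(1/2,1)$ and $2\le s\le\sqrt\ell$, the worst case excess over the nominal value is $(s\ell)^{-1/3}$ up to logarithmic factors. The same holds for any fixed $s>1$, whereas at $s=1$ the detector can fail completely. A slack far smaller than the error in the mean therefore gives a valid detector. The order of slack in [1] is what is needed to reach the accuracy $\ell^{-1/2}$.

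The main new ingredient is an anti-concentration lemma that holds with high probability. It says that, once a few directions have been removed from the feature space, little mass lies close enough to the boundary of the ball to cross it when part of the sample is deleted. The directions depend on the sample, but there are few enough choices for a union bound. We can then hold out larger and larger parts of the sample at a controlled cost.

For kernel density scores, Lei *et al.* [2] showed that a slack of order $1/\ell$ controls the false alarm rate *on average* over samples. In general such guarantees need not hold for most samples [3]. Liang and Barber [4] and Amann *et al.* [5] obtain guarantees for most samples from algorithmic stability, which in the present setting requires $s\to\infty$ or an assumption on $P$. The sharpest bounds for uniformly stable algorithms [6, 7, 8], applied to a ramp function of $D$, give an excess of order $1/s+\ell^{-1/2}$ up to logarithms. This does not tend to zero for fixed $s$, and it exceeds our rate by a power of $\ell$ whenever $s=\ell^a$ with $a<1/2$. The closest earlier argument is that of Devroye and Wagner [9], who used the anti-concentration of sums to bound the root mean square error of the leave-one-out estimate for kernel classifiers by $O(\ell^{-1/4})$. Their bound concerns a single fixed threshold and is in mean square only.

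Section 2 proves the upper bound. Section 3 applies it to novelty detectors based on moments of any order and on density estimates, and gives the lower bounds. Section 4 treats the case $\alpha=1$, where the answer is different. Section 5 concludes.

## 2 Base Result

We will need two standard concentration results.

**Theorem 1** *(Bernstein, see [10]) Let $Y_1,\dots,Y_n$ be independent and centred, with $|Y_i|\le1$ and $\sum_i\mathbb EY_i^2\le\sigma^2$. Then $|\sum_iY_i|\le\sigma\sqrt{2\Lambda}+\Lambda$ with probability at least $1-2e^{-\Lambda}$.*

**Theorem 2** *(Dvoretzky, Kiefer, Wolfowitz and Massart [11]) With probability at least $1-2e^{-\Lambda}$, the empirical distribution function of $n$ independent copies of a real random variable is everywhere within $\sqrt{\Lambda/(2n)}$ of the true one.*

In all proofs we scale so that $R=1$ and identify a point with its feature vector $x$. We use the score

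$$h(x)=\frac\ell2\|x\|^2-\langle x,T\rangle,\qquad T=\sum_{i=1}^\ell x_i .$$

Since $D=2h/\ell+\|\bar\phi_S\|^2$, a slack of $2s/\ell$ in $D$ is a slack of $s$ in $h$. We write $Pf$ and $\hat Pf$ for the true and sample averages of a function $f$, which may itself depend on the sample. The average over the sample points with indices in $B$ is $\hat P_Bf$. The symbols $\Pr$ and $\mathbb E$ refer to the draw of the sample and any auxiliary randomness. The letter $C$ denotes an absolute constant that may change from line to line, and $\ell\ge3$ throughout.

Until the proof of Theorem 7 we assume that $P$ is supported on at most $N$ points, so that the feature space is finite dimensional. Let $\mu$ and $\Sigma$ be its mean and covariance, and put $\|y\|_\Sigma^2=\langle y,\Sigma y\rangle$. For a possibly empty sequence $J$ of support points define

$$\rho_J(x)=\sqrt\ell\min_{y\in\operatorname{span}J}\|x-y\|_\Sigma\ \le\ \sqrt\ell .$$

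This is the standard deviation of the part of $h(x)$ that cannot be predicted linearly from the scores of the points in $J$. The first lemma finds a short $J$ such that points with large $\rho_J$ seldom have scores near a given threshold.

**Lemma 3** *Fix $\tau\in\mathbb R$ and an integer $k\ge1$. With probability at least $1-e^{-k}$ there is a sequence $J$ of fewer than $k$ support points such that*

$$P\left[\frac{\rho_J}{k+|h-\tau|}\right]\le C\ln\ell .$$

**Proof.** Fix support points $y_1,\dots,y_k$ and widths $a_1,\dots,a_k\ge k$, and write $\rho_j=\rho_{(y_1,\dots,y_{j-1})}(y_j)$. We first show, by Esseen's Fourier method [12], that

$$\Big(\prod_j\rho_j\Big)\Pr\{|h(y_j)-\tau|\le a_j\text{ for all }j\}\le C^k\prod_ja_j .\tag{1}$$

We may assume that every $\rho_j$ is positive. The function

$$\nu(u)=\int_{-1}^1(1-|\xi|)e^{\mathrm i\xi u}\,d\xi=\left(\frac{\sin(u/2)}{u/2}\right)^2$$

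is nonnegative, and is at least $1/2$ on $[-1,1]$. The probability in (1) is therefore at most

$$2^k\,\mathbb E\prod_j\nu\!\left(\frac{h(y_j)-\tau}{a_j}\right)\le2^k\int_{[-1,1]^k}\big|\mathbb Ee^{\mathrm iY_\xi}\big|^\ell\,d\xi,\qquad Y_\xi=\Big\langle\sum_j\frac{\xi_jy_j}{a_j},\,x_1\Big\rangle .$$

Here $|Y_\xi|\le1$. Let $Y'_\xi$ be an independent copy. Since $\cos u\le1-u^2/3$ for $|u|\le2$,

$$\big|\mathbb Ee^{\mathrm iY_\xi}\big|^2=\mathbb E\cos(Y_\xi-Y'_\xi)\le1-\tfrac23\operatorname{Var}Y_\xi .$$

The integral is thus at most

$$\int_{\mathbb R^k}\exp\Big(-\frac\ell3\Big\|\sum_j\frac{\xi_jy_j}{a_j}\Big\|_\Sigma^2\Big)d\xi=(3\pi)^{k/2}\prod_j\frac{a_j}{\rho_j},$$

where the Gram determinant has been computed by successive orthogonalisation. This proves (1).

Now let $\omega(u)=\sum_a a^{-1}\mathbf 1\{|u|\le a\}$, where $a$ runs over the values $2^ik$ with $0\le i\le\lceil\log_2\ell\rceil$. Consider

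$$Q=\int\prod_{j=1}^k\rho_j\,\omega(h(y_j)-\tau)\;dP(y_1)\cdots dP(y_k).$$

Expanding the product and using (1) gives $\mathbb EQ\le G^k$ with $G=C\ln\ell$. By Markov's inequality, $Q\le(eG)^k$ with probability at least $1-e^{-k}$.

On this event some $J$ of length less than $k$ satisfies $P[\rho_J\,\omega(h-\tau)]\le eG$. Otherwise integrating over $y_k,y_{k-1},\dots,y_1$ in turn would give $Q>(eG)^k$. The lemma follows because $1/(k+|u|)\le2\omega(u)+1/\ell$ and $\rho_J\le\sqrt\ell$. ■

The distance $\rho_J$ is measured in the covariance norm, and a projection in that norm could lengthen the feature vectors. To reach every $s>1$ we need an orthogonal projection, which we obtain by enlarging the subspace slightly.

**Lemma 4** *For each $J$ of length less than $k$ there is a subspace $V_J$ of dimension at most $Ck\ln\ell$ such that the orthogonal projection $z$ onto $V_J^\perp$ satisfies $z(\mu)=0$ and*

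$$\sqrt\ell\,\|z(x)\|_\Sigma\le2\rho_J(x)+1\quad\text{whenever }\|x\|\le1 .$$

**Proof.** Let $q=\lceil\log_2\ell\rceil$. For $0\le i<q$ let $\Pi_i$ be the spectral projection of $\Sigma$ for the eigenvalues in $(2^{-i-1},2^{-i}]$, and let $\Pi_q$ be that for $[0,2^{-q}]$. Let $U$ be spanned by $J$ and $\mu$, and put $V_J=\bigoplus_i\Pi_iU$. This space contains $U$ and has dimension at most $k(q+1)$.

The vector $\Pi_iz(x)$ is the component of $\Pi_ix$ orthogonal to $\Pi_iU$. Hence for every $y\in U$

$$\|z(x)\|_\Sigma^2\le\sum_{i<q}2^{-i}\|\Pi_i(x-y)\|^2+2^{-q}\le2\|x-y\|_\Sigma^2+\frac1\ell .$$

Minimising over $y\in\operatorname{span}J$ gives the result. ■

The next lemma is an instance of the known principle that differential privacy implies generalisation [13, 14]. We give a direct proof of the multiplicative form that we need.

Let $\Lambda\ge1$, $r=15\sqrt\Lambda$, $w\ge r$ and $\theta=r/(3w)$, so that $e^{2\theta}\le2$. Let $\zeta$ be a standard Gaussian vector. If $\|y-y'\|\le2$ and $G$ takes values in $[0,1]$, then

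$$\mathbb EG(y+w\zeta)\le e^\theta\,\mathbb EG(y'+w\zeta)+e^{-2\Lambda}.\tag{2}$$

Indeed, under the first law the log likelihood ratio is normal with mean $\sigma^2/2$ and variance $\sigma^2\le4/w^2$. It exceeds $\sigma^2/2+2\sigma\sqrt\Lambda\le\theta$ with probability at most $e^{-2\Lambda}$.

**Lemma 5** *With these parameters, let $z$ be a fixed map into the unit ball and let $Z=\sum_{i=1}^nz(x_i)$ for a sample of size $n\le e^\Lambda$. Let $\psi(x,y)\in[0,1]$ be a fixed measurable function and put $F_y(x)=\mathbb E\psi(x,y+w\zeta)$. With probability at least $1-4e^{-\Lambda}$,*

$$|PF_Z-\hat PF_Z|\le C\left(\theta\,PF_Z+\frac{\Lambda}{\theta n}\right).$$

**Proof.** Let $W=Z+w\zeta$ and $u_0=2\Lambda/\theta$, and put

$$U(S,W)=\sum_i\psi(x_i,W)-e^{2\theta}n\,P\psi(\cdot,W),\qquad\Psi(u)=\min\{1,e^{\theta(u-u_0)/2}\}.$$

Let $S'$ and $W'$ result from replacing $x_i$ by an independent copy $x'$. We use in turn the symmetry between $x_i$ and $x'$, inequality (2), and the fact that $\Psi$ changes by a factor of at most $e^\theta$ when its argument changes by at most 2:

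$$\begin{aligned}\mathbb E[\psi(x_i,W)\Psi(U(S,W))]&=\mathbb E[\psi(x',W')\Psi(U(S',W'))]\\&\le e^\theta\,\mathbb E[\psi(x',W)\Psi(U(S',W))]+e^{-2\Lambda}\\&\le e^{2\theta}\,\mathbb E[\psi(x',W)\Psi(U(S,W))]+e^{-2\Lambda}.\end{aligned}$$

Summing over $i$ gives $\mathbb E[U\Psi(U)]\le e^{-\Lambda}$. Since $u\Psi(u)\ge-e^{-\Lambda}/\theta$ for all $u$, we obtain $\mathbb E[U\mathbf 1\{U\ge u_0\}]\le2e^{-\Lambda}/\theta$. By Markov's inequality, $\mathbb E[U\mid S]\le u_0+1/\theta$ except with probability $2e^{-\Lambda}$. In that case

$$\hat PF_Z\le e^{2\theta}PF_Z+\frac{3\Lambda}{\theta n}.$$

Repeat the argument with $U=nP\psi(\cdot,W)-e^{2\theta}\sum_i\psi(x_i,W)$, exchanging $x_i$ and $x'$ in the factor that multiplies $\Psi$. This gives the same bound with $P$ and $\hat P$ exchanged, and the two bounds imply the lemma. ■

We now come to the hold-out argument. Fix a real function $b$, a width $w>0$, and a map $z$ into the unit ball with $Pz=0$. Put

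$$Z=\sum_{i=1}^\ell z(x_i),\qquad H(x)=b(x)-\langle z(x),Z\rangle,\qquad\rho(x)^2=\ell\,\mathbb E\langle z(x),z(x_1)\rangle^2 .$$

Let $\Phi$ be the standard normal distribution function.

**Proposition 6** *Fix $\Gamma\ge1$, $\Lambda\in[\ln\ell,\ell]$ and an integer $m\in[1,\ell/2]$. Let $r=15\sqrt\Lambda$ and $A=\Gamma\sqrt\Lambda\,(1+r/w)$. Outside an event of probability at most $C(\ell+N)e^{-\Lambda}$, the condition*

$$P\left[\frac{\rho}{r+|H|}\right]\le\Gamma\tag{3}$$

*implies*

$$\left|P\,\Phi\Big(\frac Hw\Big)-\hat P\,\Phi\Big(\frac{H+\|z\|^2}w\Big)\right|\le C\left(\frac{\sqrt{A\Lambda}}{(m\ell)^{1/4}}+\frac{\Gamma\Lambda}{w}\sqrt{\frac m\ell}+\frac\Lambda m+\frac{A}{\sqrt\ell}+\frac{w\sqrt\Lambda}{\ell}\right).\tag{4}$$

**Proof.** For $B\subseteq\{1,\dots,\ell\}$ let $Z_B=\sum_{i\in B}z(x_i)$ and

$$f_B=\Phi\Big(\frac{H+\langle z,Z_B\rangle}w\Big),\qquad g_B=\Phi\Big(\frac{H+\langle z,Z_B\rangle+\|z\|^2}w\Big).$$

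These functions do not depend on the sample points indexed by $B$, and $f_{B\cup\{i\}}(x_i)=g_B(x_i)$ for $i\notin B$. We must bound $|Pf_\emptyset-\hat Pg_\emptyset|$. We write $\mathbb E_B$ for the average over all sets of a given size, with the sample held fixed.

*The effect of deleting points.* Fix a support point $x$ and put $c_i=\langle z(x),z(x_i)\rangle$. Apply Theorem 1 to $c_i$ and to $c_i^2-\mathbb Ec_i^2$. Except with probability $4Ne^{-\Lambda}$, we have for all such $x$ and all sizes $|B|=j$

$$\mathbb E_B\langle z(x),Z_B\rangle^2\le\frac j\ell\Big(\sum_ic_i^2+\Big(\sum_ic_i\Big)^2\Big)\le C\,\frac j\ell\,\Lambda\,(\rho(x)+r)^2 .$$

We also have

$$\left|\Phi\Big(\frac{u+y}w\Big)-\Phi\Big(\frac uw\Big)\right|\le\frac{C|y|}{w+|u|}\le C\Big(1+\frac rw\Big)\frac{|y|}{r+|u|}.$$

For $|y|\le|u|/2$ the first inequality follows from the mean value theorem. Otherwise the left hand side is at most $\min\{|y|/w,\,2|y|/|u|\}$. Since adding $\|z\|^2$ to $H$ changes $r+|H|$ by a factor of at most 2, we obtain pointwise

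$$\mathbb E_B|f_B-f_\emptyset|+\mathbb E_B|g_B-g_\emptyset|\le C\,\frac A\Gamma\sqrt{\frac j\ell}\;\frac{\rho+r}{r+|H|}.\tag{5}$$

Under (3) it follows that

$$\eta_j:=\mathbb E_BP|f_B-f_\emptyset|\le CA\sqrt{j/\ell}.\tag{6}$$

*Large hold-out sets.* Let $\Delta_j=\mathbb E_B(P-\hat P_B)f_B$, where $|B|=j$. For $j<j'\le\min\{2j,\ell\}$, averaging over nested sets $B\subset B'$ of sizes $j$ and $j'$ gives

$$\Delta_j-\Delta_{j'}=\mathbb E_{B,B'}(P-\hat P_B)(f_B-f_{B'}).$$

The function $f=f_B-f_{B'}$ is bounded by 1 in absolute value and is independent of the points indexed by $B$. Since $e^u\le1+u+u^2$ for $|u|\le1$, for $0<\lambda\le1$ we have

$$\mathbb E\exp\big(\pm\lambda j(P-\hat P_B)f-\lambda^2j\,P|f|\big)\le1 .$$

By Jensen's inequality this remains true when the exponent is averaged over $(B,B')$. Hence, except with probability $2e^{-\Lambda}$,

$$|\Delta_j-\Delta_{j'}|\le\lambda(\eta_j+\eta_{j'})+\frac\Lambda{\lambda j}.$$

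Choose the deterministic value of $\lambda$ given by $\lambda^2=\min\{1,\Lambda\sqrt\ell/(Aj^{3/2})\}$. By (6) the right hand side is at most $C(\sqrt{A\Lambda}\,(j\ell)^{-1/4}+\Lambda/j)$.

Start at $j=m+1$ and keep doubling, shortening the last step so as to end at $\ell$. The function $f_{\{1,\dots,\ell\}}$ is deterministic, so Theorem 1 gives $|\Delta_\ell|\le C\sqrt{\Lambda/\ell}$ except with probability $2e^{-\Lambda}$. Summing the geometric series yields

$$|\Delta_{m+1}|\le C\left(\frac{\sqrt{A\Lambda}}{(m\ell)^{1/4}}+\frac\Lambda m\right).\tag{7}$$

*The first $m$ points.* Let $|B|=m$ and let $\mathbb E_i$ average over $i\notin B$. Then

$$Pf_\emptyset-\hat Pg_\emptyset-\Delta_{m+1}=\mathbb E_B\mathbb E_iP(f_\emptyset-f_{\{i\}})+\mathbb E_BY_B,$$

where

$$Y_B=\mathbb E_iP(f_{\{i\}}-f_{B\cup\{i\}})-\hat P_{B^c}(g_\emptyset-g_B).$$

The first term is at most $\eta_1\le CA/\sqrt\ell$ in absolute value. In view of (7) it remains to show that

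$$|\mathbb E_BY_B|\le C\left(\frac{\Gamma\Lambda}w\sqrt{\frac m\ell}+\frac{w\sqrt\Lambda}\ell\right).\tag{8}$$

Suppose first that $w<r$. Apply Lemma 5, with $r$ in place of $w$, to

$$\psi(x,y)=\frac{\rho(x)}{\sqrt\ell}\cdot\frac r{r+|b(x)-\langle z(x),y\rangle|}.$$

Adding $r\zeta$ to $y$ changes $\psi$ by a factor of at most $1+|\langle z(x),\zeta\rangle|$, so $F_Z$ is within a factor 2 of $\psi(\cdot,Z)$. Using (3) and $\Lambda\le\ell$, we get $\hat P[\rho/(r+|H|)]\le C\Gamma$. Then (5) and (6) give

$$|\mathbb E_BY_B|\le\eta_1+\eta_{m+1}+2\,\mathbb E_B\hat P|g_\emptyset-g_B|\le CA\sqrt{m/\ell}.$$

This proves (8), because $A\le30\,\Gamma\Lambda/w$ in this case.

Now suppose that $w\ge r$, and let $\theta=r/(3w)$. Fix $B$, condition on the points it indexes, and put $Z'=Z-Z_B$ and

$$\chi_y=\Phi\Big(\frac{b-\langle z,y+Z_B\rangle}w\Big)-\Phi\Big(\frac{b-\langle z,y\rangle}w\Big).$$

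Then

$$\chi_{Z'}=f_\emptyset-f_B,\qquad Y_B=\mathbb E_i\big[P\chi_{Z'-z(x_i)}-\chi_{Z'-z(x_i)}(x_i)\big].$$

The function $|\chi_y|$ has the form $F_y$ of Lemma 5. To see this, let $\psi(x,y)$ be the probability that $b(x)-\langle z(x),y\rangle+\xi$ lies between $0$ and $\langle z(x),Z_B\rangle$, where $\xi$ is centred normal with variance $w^2(1-\|z(x)\|^2)$. The sign of $\chi_y(x)$ does not depend on $y$, so the positive and negative parts $\chi_y^\pm$ also have this form. By (2),

$$|\chi^\pm_{Z'-z(x_i)}-\chi^\pm_{Z'}|\le2\theta\chi^\pm_{Z'}+e^{-2\Lambda}.$$

Combining this with Lemma 5 for the $\ell-m\ge\ell/2$ remaining points gives, except with probability $8e^{-\Lambda}$,

$$|Y_B|\le C\left(\theta\,P|f_\emptyset-f_B|+\frac\Lambda{\theta\ell}\right).$$

By Markov's inequality, except with probability $8\ell e^{-\Lambda}$ this bound fails for at most a fraction $1/\ell$ of the sets $B$. Since always $|Y_B|\le2$, we get $|\mathbb E_BY_B|\le C(\theta\eta_m+\Lambda/(\theta\ell))$. Now (6) gives (8), because $A\le2\Gamma\sqrt\Lambda$ in this case. ■

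The cube root comes from balancing the first two terms in (4). We now assemble the pieces and remove the assumption of finite support.

**Theorem 7** *There is an absolute constant $C_0$ with the following property. Let $s>1$, $0<\delta<1$, $L=\ln(\ell/\delta)$ and*

$$\epsilon=C_0\,\frac s{s-1}\,L^5\left(\frac1{(s\ell)^{1/3}}+\frac1{\sqrt\ell}\right).\tag{9}$$

*For every distribution $P$ and feature map with $\|\phi\|\le R$, with probability at least $1-\delta$ we have, simultaneously for all $t$,*

$$P\left\{D>t+\frac{2sR^2}\ell\right\}-\epsilon\ \le\ \hat P\{D>t\}\ \le\ P\left\{D>t-\frac{2sR^2}\ell\right\}+\epsilon .$$

**Proof.** We prove the equivalent statement for $h$ with slack $s$. Put $\gamma=s-1$. We may assume that $\epsilon<1$, so that $\gamma\ge1/\ell$ and $\ell\ge C_0^2L^{10}$. Increasing the slack only weakens the inequalities. It is therefore enough to prove them for $s\le\sqrt\ell/2$, with $\epsilon$ replaced by $C(s/\gamma)L^5(s\ell)^{-1/3}$.

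Suppose first that $P$ is supported on at most $N=\lceil2\ell^2/\delta\rceil$ points. Let $\mathcal G$ be the set of multiples of $1/(8\ell)$ in $[-3\ell,3\ell]$, and let $k=\lceil\ln(4|\mathcal G|/\delta)\rceil\le CL$. Except with probability $\delta/4$, Lemma 3 provides a sequence $J$ for every $\tau\in\mathcal G$.

For each sequence $J$ of length less than $k$, fix a $1/(8\ell)$-net of the ball of radius $\ell$ in $V_J$, of size at most $(17\ell^2)^{\dim V_J}$. There are at most $\exp(CL^3)$ triples $(\tau,J,v)$ with $\tau\in\mathcal G$ and $v$ in this net. To each triple apply Proposition 6, with $z$ the projection of Lemma 4 and

$$b(x)=\frac\ell2\|x\|^2-\tau-\langle x,v\rangle,\qquad w=\frac{\gamma}{4\sqrt{2L}},\qquad m=\lfloor s^{4/3}\ell^{1/3}\rfloor,$$

and with $\Gamma=C_1L$ and $\Lambda=C_1L^3$. For a large absolute constant $C_1$ we have $r\ge k+1$, and all the exceptional events together have probability at most $\delta/4$. Also $1\le m\le\ell/2$, and $\Lambda\le\ell$ once $C_0$ is large.

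Outside these events, given $\tau\in\mathcal G$, take $J$ from Lemma 3 and take $v$ within $1/(8\ell)$ of the projection of $T$ onto $V_J$. Then

$$|H-(h-\tau)|\le\frac1{8\ell}.$$

Lemma 4 gives $\rho\le2\rho_J+1$, so Lemma 3 gives (3) if $C_1$ is large. Since $A\le CL^{9/2}s/\gamma$ and $s\le\sqrt\ell$, the right hand side of (4) is at most

$$\epsilon'=C\,\frac s\gamma\,L^{9/2}(s\ell)^{-1/3}.$$

As $|h|<2\ell$, we need only consider $|t|\le2\ell$. Choose $\tau\in\mathcal G$ within $1/(8\ell)$ of $t+1+\gamma/2$. Then $h>t+s$ implies $H\ge\gamma/4$, while $h\le t$ implies $H+\|z\|^2\le-\gamma/4$. Since $\Phi(-\gamma/(4w))\le1/\ell$,

$$P\{h>t+s\}\le\hat P\{h>t\}+\epsilon'+2/\ell .$$

If instead $\tau$ is within $1/(8\ell)$ of $t-\gamma/2$, then $h>t$ implies $H+\|z\|^2\ge\gamma/4$, while $h\le t-s$ implies $H\le-\gamma/4$. This gives the other inequality. The finite case is proved, with failure probability at most $\delta/2$.

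For general $P$, draw a pool of $N$ independent points, and form $S$ by choosing $\ell$ indices uniformly with replacement. The finite case applies to the empirical distribution of the pool. The indices are distinct with probability at least $1-\delta/4$. Conditionally on this, $S$ is an independent sample from $P$, and the inequalities for the pool fail with probability at most $2\delta/3$.

Under the same conditioning, the $N-\ell\ge\ell^2$ unused points are independent of $S$. By Theorem 2, except with probability $\delta/3$ the distribution functions of $h$ under the pool and under $P$ differ everywhere by at most $\ell/N+C\sqrt L/\ell$. This is absorbed in $\epsilon$. ■

## 3 First Applications

Since Theorem 7 is uniform in $t$, we may take $t=D_\alpha$, for which $\hat P\{D>t\}\le1-\alpha$.

**Corollary 8** *Let $s>1$ and let $\epsilon$ be as in (9). With probability at least $1-\delta$, we have $M(\alpha,s)\le1-\alpha+\epsilon$ for all $\alpha\in(0,1]$.*

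For $s=2$ this enlarges the radius by at most $\min\{2R/\sqrt\ell,\ 2R^2/(\ell\sqrt{D_\alpha})\}$, so the detector flags every point flagged by the detector of [1] at the same percentile.

It was observed in [1] that the moment of order $p$ is the mean in the feature space of $\kappa^p$, where $\kappa$ is the kernel of $\phi$. Similarly, a density estimate with a positive definite window is an inner product with an empirical mean.

**Corollary 9** *Let $s>1$ and let $\epsilon$ be as in (9). Each of the following holds with probability at least $1-\delta$, simultaneously for all $t$.*

*(i) For a fixed integer $p\ge1$, the score $D^{(p)}(\mathbf x)=\kappa(\mathbf x,\mathbf x)^p-\frac2\ell\sum_i\kappa(\mathbf x,\mathbf x_i)^p$ satisfies*

$$P\{D^{(p)}>t+2sR^{2p}/\ell\}\le\hat P\{D^{(p)}>t\}+\epsilon .$$

*(ii) For a fixed continuous, real, positive definite function $K$ on $\mathbb R^d$, the estimate $\hat f(\mathbf x)=\frac1\ell\sum_iK(\mathbf x-\mathbf x_i)$ satisfies*

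$$P\{\hat f<t-sK(0)/\ell\}\le\hat P\{\hat f<t\}+\epsilon .$$

**Proof.** Apply Theorem 7 to the kernels $\kappa^p$ and $K(\mathbf x-\mathbf x')$. Their feature vectors have squared norms at most $R^{2p}$ and $K(0)$. Up to terms not involving $\mathbf x$, the squared distances to the empirical mean are $D^{(p)}$ and $-2\hat f$. ■

For a window such as the Gaussian, the level set that Lei *et al.* [2] show to be valid on average corresponds to $s=1$. Part (ii) shows that any fixed larger slack makes it valid up to $\epsilon$ with high probability, whatever the bandwidth, dimension and distribution.

We now show that Corollary 8 is essentially best possible, beginning with the condition $s>1$. Let $v_1,\dots,v_d$ be the vertices of a regular simplex, that is, unit vectors with mutual inner products $-1/(d-1)$. If the nonzero sample points consist of $n_j$ copies of each $v_j$, then

$$h(v_j)=\frac\ell2+\frac{\sum_in_i}{d-1}-\frac d{d-1}\,n_j .\tag{10}$$

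A vertex missing from the sample therefore scores more than 1 above every vertex that is present. This proves the following.

**Proposition 10** *If $s\le1$ and $P$ is uniform on the vertices of the simplex, then $M(\alpha,s)\ge1-\ell/d$ for every sample and every $\alpha$.*

The cube root is attained by a distribution of much lower dimension.

**Theorem 11** *For each $\alpha\in(1/2,1)$ there is $c>0$ such that, whenever $1\le s\le c\sqrt\ell$, some distribution in dimension at most $(\ell/s^2)^{1/3}$ satisfies*

$$\Pr\left\{M(\alpha,s)\ge1-\alpha+\frac c{(s\ell)^{1/3}}\right\}\ge\frac12 .$$

**Proof.** Put

$$\beta=1-\alpha,\qquad d=\left\lfloor\frac16\Big(\frac{\beta\ell}{s^2}\Big)^{1/3}\right\rfloor,\qquad p=\beta+\frac1{256}\sqrt{\frac{\beta d}\ell}.$$

If $c$ is small enough, then $d\ge256^2/\beta$ and $\beta+c(s\ell)^{-1/3}\le p\le1/2$. Let $e_1,\dots,e_d$ be orthonormal. Give mass $p/d$ to each of the points $\pm e_j$, and put the remaining mass at the origin.

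The coordinate $T_j=\langle e_j,T\rangle$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $\sigma^2=2p\ell/d$, and our choice of $d$ ensures that $\sigma\ge12sd\ge64$. The Berry–Esseen theorem [15] bounds the error in the normal approximation to its distribution function by the sum of the third absolute moments divided by $\sigma^3$, which here is $1/\sigma$. Hence

$$\Pr\{|T_j|\le u\}\le(u+2)/\sigma\qquad(u\ge0).$$

The following three statements fail with probabilities at most $1/4$, $1/8$ and $1/16$, by the union bound, Markov's inequality and Chebyshev's inequality respectively.

1. Every $|T_j|$ exceeds $s$.
2. At least half of the $|T_j|$ exceed $\sigma/32$.
3. The number $n$ of nonzero sample points is at most $2p\ell+2\sqrt\ell$.

Suppose that all three hold. We have $h(0)=0$ and $h(\pm e_j)=\ell/2\mp T_j$. The points with $h>\ell/2$ are thus the less frequent members of the $d$ pairs. They have total mass $p$, and they all satisfy $h>\ell/2+s$. The number of sample points equal to one of them is

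$$\frac12\Big(n-\sum_j|T_j|\Big)\le p\ell+\sqrt\ell-\frac{\sqrt{\beta d\ell}}{128}\le\beta\ell .$$

So the $\alpha$ percentile of the training scores is at most $\ell/2$, and $M(\alpha,s)\ge p$. ■

The term $\ell^{-1/2}$ in (9) is also needed. Put mass $1-\alpha+\ell^{-1/2}$ at a unit vector and the rest at the origin. With probability bounded away from zero as $\ell\to\infty$, the unit vector is drawn at most $(1-\alpha)\ell$ times. It is then flagged for every $s<(\alpha-\frac12)\ell$. This example also shows that the term $1-\alpha+\alpha/(\ell+1)$ in Theorem 4 of [1] has to be understood as an average over samples.

## 4 The Furthest Point Detector

The first detector proposed in [1] compares a new point with the furthest training point, which is the case $\alpha=1$. If the true mean were known, its false alarm rate would exceed $t/\ell$ with probability at most $e^{-t}$. We show that with the empirical mean and a constant slack $s>1$ the scale $1/\ell$ is retained, but the worst case tail becomes a power law with exponent exactly $\lceil s\rceil-1$.

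A *sunflower* is a family of distinct sets whose pairwise intersections all equal the same set, called its core. The upper bound rests on the following result.

**Lemma 12** *(Erdős and Rado [16]) For positive integers $k$ and $q$, any family of more than $k!\,q^k$ sets of size $k$ contains a sunflower with $q+1$ members.*

**Theorem 13** *Let $k\ge1$ be an integer, let $k<s\le k+1$, and put $M=M(1,s)$. For every distribution,*

$$\mathbb E(\ell M)^k\le(k!)^2\left(\frac s{s-k}\right)^k,$$

*so that $\Pr\{\ell M\ge t\}=O(t^{-k})$ uniformly in $P$ and $\ell$. Conversely, there is $t_k$ such that, whenever $t_k\le t\le\ln\ell$, some distribution satisfies*

$$\Pr\{\ell M\ge t\}\ge\frac1{8e^2(2t)^k}.$$

**Proof.** Draw $\ell+k$ independent points. Call a set $B$ of $k$ indices *exposed* if the detector trained on the other $\ell$ points flags every point indexed by $B$. By symmetry, $\mathbb EM^k$ is the expected number of exposed sets divided by $\binom{\ell+k}k$, and this denominator is at least $\ell^k/k!$. By Lemma 12 it suffices to show that a sunflower of exposed sets has at most $s/(s-k)$ members.

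Put $T_B=\sum_{i\in B}x_i$ and $c_i=\frac\ell2\|x_i\|^2-\langle x_i,\sum_{j=1}^{\ell+k}x_j\rangle$. If $B$ is exposed, $i\in B$ and $j\notin B$, then

$$c_i+\langle x_i,T_B\rangle>c_j+\langle x_j,T_B\rangle+s .$$

Let $B'$ be another exposed set, and take $i\in B\setminus B'$ and $j\in B'\setminus B$. Adding the corresponding inequality for $B'$ gives $\langle x_i-x_j,T_B-T_{B'}\rangle>2s$. Summing over a matching between the two set differences gives

$$\|T_B-T_{B'}\|^2>2s\,|B\setminus B'| .$$

Consider a sunflower of $q\ge2$ exposed sets, each with $p\le k$ elements outside the core. Let $u_1,\dots,u_q$ be the sums of the points indexed by these elements, so that $\|u_a\|\le p$. Then

$$2sp\,q(q-1)<\sum_{a\ne b}\|u_a-u_b\|^2\le2q\sum_a\|u_a\|^2\le2q^2p^2 .$$

Hence $s(q-1)<kq$, or $q<s/(s-k)$, as required.

For the converse, let $d=\lfloor e^t/(2e(2t)^k)\rfloor$. Choose $t_k\ge1$ so that $t_k\le t\le\ln\ell$ implies $d\ge2$ and $\ell>2(k+1)$. Give mass $t/\ell$ to each of the $d$ vertices of a regular simplex, and put the rest at the origin. This is possible because $dt\le e^t\le\ell$.

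Let $\pi_j$ be the probability that a given vertex is drawn exactly $j$ times. Since $t/\ell\le1/2$ and $t^2\le\ell$,

$$e^{-t-1}\le\pi_0\le e^{-t},\qquad\sum_{j=0}^k\pi_j\le\pi_0\sum_{j=0}^k\frac{(2t)^j}{j!}\le e(2t)^ke^{-t}\le\frac1{2d}.$$

Conditioning on the absence of one vertex makes the count of each other vertex stochastically larger. By the union bound, the conditional probability that all the others are drawn at least $k+1$ times is at least $1/2$. So with probability at least

$$\frac{d\pi_0}2\ge\frac1{8e^2(2t)^k}$$

one vertex is absent and each of the others is drawn at least $k+1$ times. By (10), the absent vertex then scores more than $k+1\ge s$ above the other vertices, and at least $\ell/2>s$ above the origin. It is flagged, and $M\ge t/\ell$. ■

Thus for $s>1$ and $p>0$, the moment $\mathbb E(\ell M)^p$ is bounded over all distributions and sample sizes if and only if $p\le\lceil s\rceil-1$. In particular, no constant slack recovers the bound $O(\ln(1/\delta)/\ell)$ that holds when the mean is known.

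## 5 Conclusions

The slack of a detector centred at the empirical mean need not cover the error in that mean. The critical addition to the squared radius is $2R^2/\ell$. Above it, a false alarm rate within $\epsilon$ of a fixed nominal value in $(0,1/2)$ requires and is achieved by $s$ of order $\max\{1,1/(\epsilon^3\ell)\}$, up to logarithmic factors, until $\epsilon$ reaches the sampling limit $\ell^{-1/2}$. The upper bound does not involve the dimension, so it applies equally to higher order moments and to density estimates of any bandwidth.

Our results determine the powers of $s$ and $\ell$, but not the logarithmic factor. The factor $L^5$ has not been optimised, and it prevents (9) from being numerically useful at moderate sample sizes. We have also not determined the transition between the cube root law for fixed $\alpha$ and the behaviour at $\alpha=1$.
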